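# A SETH-Tight Time Bound for k-Order Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $k$-order faithfulness, a dependence may appear only when $k+1$ variables are examined together with the target. The kOMB algorithm of Lee, Krishnamoorthy and Piatkowski finds such dependencies by enumerating about $n^{k+1}$ tuples. For noisy parity, the motivating example, fast matrix multiplication is known to beat enumeration. We determine how far this shortcut extends.

Fix $k\ge1$ and a separator bound $l\ge1$, and impose the hypotheses of kOMB on all pairs that contain the target. Let $K$ bound the candidate blanket. Suppose that every non-zero dependence with the target, given at most $k+l$ variables, has strength at least $K^{-c}$ for a large constant $c$. If $K=n^{o(1)}$ grows faster than $(\log n/\log\log n)^{1/l}$, then under the randomised Strong Exponential Time Hypothesis (SETH) every algorithm that learns the blanket from samples needs time $n^{k+1-o(1)}$. This holds even for strictly positive binary models. If $K$ grows more slowly than that rate, time $n^{5(k+1)/6+o(1)}$ suffices.

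## 1 Introduction

In Markov blanket (MB) discovery, we observe samples from a graphical model on $n$ variables and seek the smallest set that separates a target $Y$ from the rest of the graph. The Grow-Shrink algorithm (Margaritis and Thrun, 1999) solves this problem under faithfulness, and Marx et al. (2021) extended it to XOR-type interactions. Lee et al. (2026) introduced $k$-order faithfulness to cover interactions of any fixed order.

Their algorithm, kOMB, runs in time $O(n^{k+1}K^{k+l+1}N)$. Here $l$ bounds the separators, $K$ bounds the candidate blanket and $N$ is the sample size. They ask for approximate algorithms or pruning rules that avoid this worst-case cost.

There is a good reason to expect an improvement. A noisy parity of $r$ inputs can be found in time $n^{0.8r+O(1)}$ (Valiant, 2015), far less than the time needed to list the candidates. So even if many conditional independence (CI) tests are necessary, an algorithm that works directly with the samples may be fast.

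However, $k$-order faithfulness admits more than parities. A blanket member is certified by the *existence* of $k$ companions that keep it dependent on $Y$ for *all* small separators. Satisfiability has the same quantifiers: there exists an assignment that satisfies all clauses. We turn this resemblance into a reduction.

**Contributions.** We work under the hypotheses of kOMB's recovery guarantee, imposed at the target, together with a margin that makes its CI tests reliable.

- In Section 4 we construct binary models whose blanket contains the solution of an Orthogonal Vectors instance. Their samples can be simulated without knowing that solution.
- In Section 5.1 we deduce that, under SETH, no learner improves on the exponent $k+1$ once $K^l\log K$ outgrows $\log n$, for $K=n^{o(1)}$ and margin $K^{-O(1)}$. It is just as hard to output $n^{1-\varepsilon}$ variables that contain the blanket.
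- In Section 5.2 we show that this condition on $K$ is the right one. When $K^l\log K=o(\log n)$, the exponent drops to at most $5(k+1)/6$ at the same margin.

## 2 Graphical Models and the Discovery Problem

Let $G$ be a directed acyclic graph (DAG) or an undirected graph on a set $V$ of $n$ variables. Let $P$ be their distribution and $\mathrm{MB}$ the graphical blanket of $Y$. Alphabet sizes and $k,l\ge1$ are constants. We write $\perp$ for independence, $[\cdot]$ for an indicator, and $\mathcal P_{\le j}(S)$ for the subsets of $S$ of size at most $j$.

**Definition 1 (Association).** Let $X\ne Y$ and $S,Z\subseteq V\setminus\{X,Y\}$ with $|Z|\le k$. The pair $(X,Z)$ is an *association over $S$* if $Y\not\perp X\mid Z\cup S'$ for all $S'\in\mathcal P_{\le l}(S)$. It is *persistent over $S$* if this holds for all $S'\subseteq S$.

In these terms, the hypotheses of Lee et al. (2026, Theorem 3) are as follows.

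**Assumption 1 (Global Markov Property).** Separation in $G$ implies conditional independence in $P$.

**Assumption 2 ($k$-Order Faithfulness).** If $S$ does not separate $Y$ from $X$ in $G$, then some $(X,Z)$ is persistent over $S$.

**Assumption 3 ($l$-Bounded Separators).** If some $(X,Z)$ is an association over $S$, then some $(X,Z')$ is persistent over $S$.

**Assumption 4 (In-Blanket Witnesses).** If $X\in\mathrm{MB}\subseteq S\subseteq V\setminus Y$, then some $(X,Z)$ with $Z\subseteq\mathrm{MB}$ is an association over $S\setminus X$.

Here $Y$ is the fixed target, which is all that their proof uses. Section 5.3 treats the reading in which Assumptions 2 and 3 hold for every pair of variables.

**Definition 2 (Grow Sequence).** Start with $S=\emptyset$. While there is an association $(X,Z)$ over $S$, choose one, with $Z\subseteq S$ if possible. Add $X$ and any subset of $Z$ to $S$.

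With correct CI decisions, the grow phase of kOMB produces such a sequence. We use one fact from Lee et al. (2026, Theorem 3 and its proof). Under Assumptions 1–4, if there is no association over $S$, then $\mathrm{MB}\subseteq S$ and their shrink phase started at $S$ returns $\mathrm{MB}$. That phase uses $|S|^{O(1)}$ tests, each conditioning on at most $k+l$ variables.

To decide independence from samples we need a margin. We measure dependence by
$$\Delta(X\mid C)=\sum_{y,x,c}\bigl(P(y,x,c)P(c)-P(y,c)P(x,c)\bigr)^2,$$
which vanishes exactly when $Y\perp X\mid C$.

**Definition 3 (Model Class).** The class $\mathcal C(n,K,\gamma)$, with $K\ge1$ and $0<\gamma\le1$, consists of the models such that:

1. Assumptions 1–4 hold;
2. every grow sequence keeps $|S|\le K$;
3. whenever $|C|\le k+l$, the value $\Delta(X\mid C)$ is either $0$ or at least $\gamma$.

A *learner* is a randomised algorithm that knows $n,K,\gamma$ and has random access to an unlimited table of independent rows drawn from $P$. It may use the data in any way.

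**Lemma 1 (Product Form of the Dependence Measure).** For four independent rows and a variable $U$, put $\iota(U)=[U^1=U^2=U^3=U^4]$ and
$$\kappa(U)=\tfrac12\bigl([U^1=U^3]-[U^1=U^4]-[U^2=U^3]+[U^2=U^4]\bigr).$$
Then $\Delta(X\mid C)=\mathbb E\bigl[\kappa(Y)\kappa(X)\prod_{U\in C}\iota(U)\bigr]$.

This is a conditional version of a standard identity for the Hilbert–Schmidt independence criterion (Gretton et al., 2005). All lemmas are proved in Appendix A.

By Lemma 1 and Hoeffding's inequality, $O(\gamma^{-2}\log n)$ rows decide all tests with $|C|\le k+l$ correctly with high probability. Hence kOMB learns $\mathcal C(n,K,\gamma)$ in time $n^{k+1+o(1)}$ whenever $K/\gamma=n^{o(1)}$ (Lee et al., 2026, Corollary 1).

## 3 Parity Shortcuts and Existing Lower Bounds

The closest earlier lower bounds are of two kinds.

The first kind restricts access to the data. Korhonen et al. (2024) and Franquesa Monés et al. (2026) bound the number of CI tests needed to learn Markov networks and causal graphs, respectively. Bresler et al. (2014) prove a lower bound for statistical-query algorithms. These results do not constrain a learner that manipulates samples.

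The second kind assumes that noisy parity is hard on average. In this way Klivans and Meka (2017), building on the parity embedding of Bresler et al., obtain a bound of $n^{\Omega(r)}$ for interactions of order $r$. This approach cannot reach the exponent of kOMB.

**Example 1 (Parity Is Not the Hard Case).** Let $V\setminus Y$ consist of independent fair bits, and let $Y$ equal the parity of $k+1$ of them with probability $0.9$. This model lies in $\mathcal C(n,k+1,\gamma)$ for a constant $\gamma$. Its blanket can be found polynomially faster than $n^{k+1}$ by Valiant's method, or by Theorem 2 below.

We start from a worst-case problem instead. An instance of *$(k+1)$-Orthogonal Vectors* (OV) consists of $k+1$ lists of $n'$ vectors in $\{0,1\}^D$. A solution picks one vector from each list so that no coordinate equals $1$ in all of them.

**Hypothesis 1 (OV).** For every $\varepsilon>0$ there is a constant $a$ such that no bounded-error randomised algorithm decides $(k+1)$-OV with $D\le a\log n'$ in time $O(n'^{\,k+1-\varepsilon})$.

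Randomised SETH implies this hypothesis for every $k\ge1$. This follows from the reduction of Williams (2005), with the variables split into $k+1$ groups, and the sparsification lemma of Impagliazzo et al. (2001).

## 4 The Hard Models

All variables in this section take values $\pm1$, and $\chi_A$ is the product of the variables in $A$. Partition $V=\{Y\}\cup B\cup O$, where $|B|=d=K-k-1$ is sufficiently large in terms of $k$ and $l$. Split $O$ into lists $L_0,\dots,L_k$. A *transversal* is a set with exactly one variable from each list.

**Definition 4 (Box System).** A box system is a sequence of pairs $(Q_j,A_j)$, for $1\le j\le m\le d^{k+l+2}$, with $Q_j\subseteq O$, $A_j\subseteq B$ and $|A_j|=l$. A transversal $T$ receives the *label* $A_j$ from each index $j$ with $T\subseteq Q_j$. We require the following.

- **(B1)** No transversal receives the same label from two indices.
- **(B2)** For all $X\in O$ and $b\in B$, some transversal containing $X$ has $b$ in every one of its labels.
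- **(B3)** Some $B^*\subseteq B$ of size $k(k+1)$ meets each $A_j$ in at most one variable.

Labels will act as separators. Condition (B2) will give faithfulness, and (B3) is needed only in Section 5.3.

**Lemma 2 (Encoding OV).** Suppose $K=n^{o(1)}$ and $K^l\log K/\log n\to\infty$. For $n=2(k+1)n'$ large, an OV instance with $D=O(\log n')$ can be turned into a box system in time $n^{1+o(1)}$. Each vector becomes a variable of $O$, and the unlabelled transversals are exactly the solutions.

We next define a *decoy* distribution $P_0$. It is easy to sample, and in it $Y$ depends on $B$ alone.

Let $B$ be uniform. Let $M$ be the least power of two with $M\ge2(m+1)$. Split $B$ into $s=\log_2M+k+2$ nearly equal blocks. Since $s=O(\log d)$, each block has between $4\sqrt d$ and $d/2$ variables. Let $\theta=(\theta_1,\dots,\theta_s)$ be the block parities.

The signs $\theta_1,\dots,\theta_{s-1},\chi_B$ are independent and fair. Name the first $k+2$ of them $\zeta_1,\dots,\zeta_k,\pi,\xi$. Read the others as the digits of an index $J\in\{0,\dots,M-1\}$, in such a way that $J\ge M/2$ exactly when $\chi_B=-1$. Put $Q_0=O$ and $Q_j=\emptyset$ for $j>m$, and set
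$$\sigma=\begin{cases}\chi_{A_J}&\text{if }\pi=-1\text{ and }1\le J\le m,\\ \xi&\text{otherwise,}\end{cases}\qquad \zeta_0=\sigma\zeta_1\cdots\zeta_k .$$

Let $e_j=\sum_{A\subseteq B,\,|A|=j}\chi_A$, $p=e_1+e_l$ and $q=e_0+e_{l-1}$. Let $\alpha=3/4$, and let $\delta$ be the largest power of two not exceeding $1/(8d^l)$. Under $P_0$, the variables of $O\cup Y$ are independent given $B$, with means
$$f_X=\alpha\,\zeta_i\,[X\in Q_J]\quad\text{for }X\in L_i,$$
$$h=\delta\Bigl([\pi=1]\,p+\tfrac12[\pi=-1,\,J=0]\,\xi q\Bigr)\quad\text{for }Y.$$
Note that $|h|\le1/4$.

For $C\subseteq V\setminus\{X,Y\}$, call $(X,C)$ *active* in either of two cases:

- $X\in B$;
- some transversal $T$ satisfies $X\in T\subseteq C\cup X$ and has no label contained in $C$.

**Lemma 3 (Labels Are Separators).** The following hold under $P_0$.

(a) If $W\subseteq O$ misses a list, $R\subseteq B$ and $|R|\le\sqrt d$, then $Y\perp W\mid R$.

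(b) If $A$ is a label of $T$, then $Y\perp T\mid A$.

(c) If $(X,C)$ is active and $|C\cap B|\le\sqrt d$, then $Y\not\perp X\mid C$.

Now suppose that exactly one transversal $T^*$ is unlabelled. Under $P_0$, its members look like blanket members to every small test, although $B$ separates them from $Y$. Thus $P_0$ violates Assumption 3. We repair this by making them parents of $Y$, while leaving the small marginals unchanged.

Let $B'$ be half of the first block, rounded down. Let $r$ be any $\pm1$-valued function of the variables of $B$ outside that block. For $0<\eta\le1/4$ and a function $h'$ of $B$, let $P$ agree with $P_0$ on $B\cup O$, and set
$$\mathbb E_P[Y\mid B,O]=h+h'+\eta\,r\,\chi_{B'}\chi_{T^*}.\tag{1}$$

**Lemma 4 (Planting the Solution).** For every $r$ and $\eta$ there is an $h'$ with $|h'|\le2^{-n}$ such that:

(a) $P$ and $P_0$ agree on $Y\cup O\cup R$ for every $R\in\mathcal P_{\le k+l+1}(B)$;

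(b) under $P$, every active pair satisfies $Y\not\perp X\mid C$, whatever the size of $C$.

Let $G$ have an edge from each $b\in B$ to each variable of $O\cup Y$, and from each $t\in T^*$ to $Y$.

**Lemma 5 (The Planted Model Is Admissible).** There is a constant $c_0=c_0(k,l)$ such that $(G,P)\in\mathcal C(n,K,K^{-c_0})$. The distribution is strictly positive, and $\mathrm{MB}=B\cup T^*$ has size $K$. The same holds for the moral graph of $G$.

## 5 The Complexity of k-Order Markov Blanket Discovery

### 5.1 Optimality of the kOMB Exponent

**Theorem 1 (Lower Bound).** Fix $k,l\ge1$ and assume Hypothesis 1. Let $K=K(n)$ be computable in time $O(n)$, with
$$K=n^{o(1)}\qquad\text{and}\qquad K^l\log K/\log n\to\infty .$$
Let $\varepsilon>0$. No learner running in time $O(n^{k+1-\varepsilon})$ can output, for every model in $\mathcal C(n,K,K^{-c_0})$ and with probability at least $2/3$, a set of at most $n^{1-\varepsilon}$ variables containing $\mathrm{MB}$.

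This holds already for strictly positive binary Bayesian networks, and for strictly positive binary Markov random fields.

For learners that read at most $2^{K/5}$ rows, it holds under a further restriction on the models. Every blanket member is either marginally dependent on $Y$, or changes $P(Y=1\mid\mathrm{MB})$ by $1/4$ whenever it is flipped.

The proof is in Appendix B. Against learners that read more rows, it takes $\eta$ in (1) exponentially small. The tests of order at most $k+l$ keep their margin in that case, but the edges from $T^*$ are weak given the whole blanket.

The last part of the theorem shows when these edges can be strong. Its row limit is automatic if $K\ge5(k+1)\log_2n$. For every $K$ in the theorem, the limit also exceeds the $K^{O(1)}$ rows that kOMB needs.

### 5.2 A Faster Algorithm for Small Candidate Blankets

Let $\omega<2.38$ be the exponent of matrix multiplication.

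**Theorem 2 (Upper Bound).** If $K^l\log(2/\gamma)=o(\log n)$, then a learner recovers $\mathrm{MB}$ on $\mathcal C(n,K,\gamma)$ with probability $1-o(1)$. It uses $n^{o(1)}$ rows and time
$$n^{\max\{\omega(k+1),\,k+4\}/3+o(1)}\le n^{5(k+1)/6+o(1)}.$$

The proof, in Appendix C, multiplies the dependence measures over all separators. The product vanishes except at associations, and Lemma 1 expresses it as a correlation among $k+1$ vectors. We locate a large correlation by the amplification and random-sign aggregation of Valiant (2015) and Karppa et al. (2018); see also Alman (2019). That search technique is theirs.

**Corollary 1 (The Critical Size).** Let $\gamma=K^{-c}$ for a constant $c\ge c_0$, with $K$ computable in time $O(n)$. Put $K^*=(\log n/\log\log n)^{1/l}$.

1. If $K/K^*\to0$, then $\mathcal C(n,K,\gamma)$ can be learned in time $n^{5(k+1)/6+o(1)}$.
2. If $K/K^*\to\infty$ and $K=n^{o(1)}$, then under Hypothesis 1 the optimal exponent of $n$ is exactly $k+1$, and kOMB attains it.

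Indeed, $K^l\log(2K)/\log n$ tends to $0$ in the first case and to infinity in the second.

### 5.3 Imposing the Assumptions on All Pairs

For $k\ge2$, the hardness does not come from allowing unfaithful pairs away from the target.

**Theorem 3 (All Pairs).** Let $k\ge2$, and let $K$ be as in Theorem 1. For each model of Lemma 5 there is a strictly positive model $(G',P')$, with $2^{k+3}$ values per variable, such that:

1. Assumption 1 holds, and Assumptions 2 and 3 hold for every pair of variables;
2. the blanket of $Y$ is $B\cup T^*$, and Assumption 4 holds at $Y$;
3. $P'$ is within total variation distance $2^{-n}$ of $P$ with $k+2$ independent fair bits appended to each variable.

On these models kOMB recovers the blanket from samples in time $n^{k+1+o(1)}$. Under Hypothesis 1, no learner does so in time $O(n^{k+1-\varepsilon})$ for any $\varepsilon>0$.

The proof is in Appendix D. These models contain exponentially weak low-order dependencies between $Y$ and non-members, so they do not meet the margin condition of Definition 3.

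## 6 Conclusion

Under SETH, the hypotheses of kOMB admit models that are polynomially harder than the parities that motivated them. At margin $K^{-c}$, with $c$ large and $K=n^{o(1)}$, the exponent $k+1$ can be lowered when the candidate blanket is much smaller than $(\log n/\log\log n)^{1/l}$. It cannot be lowered when the candidate blanket is much larger, even by a method that only screens for a superset of size $n^{1-\varepsilon}$.

We have not determined the best exponent below the critical size, or the optimal dependence on $K$. It also remains open whether $k+1$ is optimal when the all-pairs assumptions and the exact margin condition are imposed together.

# Supplementary Material

## A Proofs of the Lemmas

### Proof of Lemma 1

For fixed $y,x,c$,
$$\mathbb E\bigl[([Y^1=y]-[Y^2=y])([X^1=x]-[X^2=x])[C^1=C^2=c]\bigr]=2\bigl(P(y,x,c)P(c)-P(y,c)P(x,c)\bigr).$$
Multiply this by the same identity for rows 3 and 4, and sum over $y,x,c$. On the left, the three sums give $2\kappa(Y)$, $2\kappa(X)$ and $\prod_{U\in C}\iota(U)$. On the right we obtain $4\Delta(X\mid C)$. ∎

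### Proof of Lemma 2

Put one variable of *type* $0$ into $L_i$ for each vector of the $i$-th list. Add dummy variables of types $1,\dots,d$, at least one of each type in each list, until $|V|=n$. This is possible because $d=n^{o(1)}$.

Identify $B$ with $\mathbb Z_d$ and fix $B^*$. For each $b\in B$, let $A^{(b)}$ consist of $b$ and $l-1$ other variables, the latter outside $B^*$.

*Dummy boxes.* For each non-zero $(t_0,\dots,t_k)\in\{0,\dots,d\}^{k+1}$, form a box containing the variables of type $t_i$ in $L_i$, for every $i$. Label it $A^{(b)}$, where $b=\sum_it_i \bmod d$.

*Vector boxes.* Split the $D$ coordinates into $\lceil D/\lfloor\log_2d\rfloor\rceil$ groups of size at most $\log_2d$. Assign distinct $l$-subsets of $B\setminus B^*$ to the groups. There are enough subsets because $d^l\log d/\log n\to\infty$.

For each group, consider every $(k+1)$-tuple of bit patterns on that group that share a $1$ in some coordinate. Form a box containing the type-$0$ variables of $L_i$ whose vectors have the $i$-th pattern, for every $i$. Label it with the group's $l$-subset.

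There are at most $(d+1)^{k+1}+d^{l}d^{k+1}\le d^{k+l+2}$ boxes, and they can be tabulated in time $n^{1+o(1)}$.

A transversal containing a dummy lies in exactly one box. A transversal of vectors lies in no dummy box. It lies in one box of a given group if its vectors share a $1$ there, and otherwise in no box of that group. This proves (B1) and identifies the unlabelled transversals with the solutions.

For (B2), complete $X$ with $k\ge1$ dummies so that the types sum to $b$ modulo $d$. The only label of this transversal is $A^{(b)}$. Condition (B3) holds by construction. ∎

### Proof of Lemma 3

Write $\mathbb E_R$ for expectation given the variables in $R\subseteq B$. For $W\subseteq O$ put $w_i=|W\cap L_i|$ and
$$f_W=\prod_{X\in W}f_X=\alpha^{|W|}\,[W\subseteq Q_J]\,\sigma^{w_0}\prod_{i=1}^k\zeta_i^{\,w_0+w_i}.\tag{2}$$
Both $f_W$ and $h$ are sums of terms $\phi(\theta)\chi_A$ with $|A|\le l$.

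If $|R|\le\sqrt d$ and $|A|\le2l$, then every block has a variable outside $R\cup A$. So $\theta$ is independent of the variables in $R\cup A$, and
$$\mathbb E_R[\phi(\theta)\chi_A]=\mathbb E[\phi(\theta)]\,[A\subseteq R]\,\chi_A.\tag{3}$$
In particular, $\mathbb E_R[h]=\frac\delta2\mathbb E_R[p]$. We compute the remaining moments for $|R|\le\sqrt d$ in three cases.

*The $w_i$ do not all have the same parity.* Some $\zeta_i$ with $i\ge1$ has an odd exponent in (2), and it occurs in neither $\sigma$ nor $h$. By (3),
$$\mathbb E_R[f_W]=\mathbb E_R[hf_W]=0.\tag{4}$$

*All $w_i$ are even.* Then $f_W$ is a function of $J$. The first term of $h$ does not involve $J$, and the second carries the fair sign $\xi$. By (3),
$$\mathbb E_R[hf_W]=\mathbb E_R[h]\,\mathbb E_R[f_W].\tag{5}$$

*$W=T$ is a transversal.* Then $f_T=\alpha^{k+1}[T\subseteq Q_J]\sigma$. Only the event $\{\pi=-1,\ 1\le J\le m\}$ contributes to $\mathbb E_R[f_T]$. Only the event $\{\pi=-1,\ J=0\}$ contributes to $\mathbb E_R[hf_T]$. Using (B1), we get
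$$\mathbb E_R[f_T]=\frac{\alpha^{k+1}}{2M}\sum_{\substack{A\text{ a label of }T\\ A\subseteq R}}\chi_A,\qquad \mathbb E_R[hf_T]=\frac{\alpha^{k+1}\delta}{4M}\,\mathbb E_R[q].\tag{6}$$

For $\pm1$ variables, $Y\perp W\mid R$ holds exactly when the identity in (5) holds for all subsets of $W$.

**(a)** Every subset of $W$ has some $w_i=0$, so it falls under (4) or (5).

**(b)** Proper subsets of $T$ are covered by (a). For $R=A$ with $|A|=l$ we have $\chi_A\mathbb E_A[e_1]=\mathbb E_A[e_{l-1}]$ and $\chi_A\mathbb E_A[e_l]=1$. Thus $\chi_A\mathbb E_A[p]=\mathbb E_A[q]$, and (6) gives $\mathbb E_A[hf_T]=\mathbb E_A[h]\,\mathbb E_A[f_T]$.

**(c)** Put $R=C\cap B$, $W=C\cap O$ and $g=\mathbb E[X\mid B]$. For an assignment $x$ to $W$, let $\Pi_x=\prod_{U\in W}(1+x_Uf_U)$. The conditional covariance of $Y$ and $X$ is a positive multiple of
$$\mathbb E_R[hg\Pi_x]\,\mathbb E_R[\Pi_x]-\mathbb E_R[g\Pi_x]\,\mathbb E_R[h\Pi_x].$$
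For $Z\subseteq W$, take the coefficient of $\prod_{U\in Z}x_U$ in this expression and average it over the values of $R$. The result is
$$\Gamma_Z=\sum_{\substack{W_1,W_2\subseteq W\\ W_1\triangle W_2=Z}}\mathbb E\Bigl[\mathbb E_R[hgf_{W_1}]\,\mathbb E_R[f_{W_2}]-\mathbb E_R[gf_{W_1}]\,\mathbb E_R[hf_{W_2}]\Bigr].$$
It suffices to find a $Z$ with $\Gamma_Z\ne0$.

Put $j=|Z|+[X\in O]$. Each summand equals $\alpha^{j+2|W_1\cap W_2|}$ times a dyadic rational. We claim that, for a suitable $Z$, the summands with $W_1\cap W_2=\emptyset$ add up to $\alpha^j$ times a power of two.

- If $X\in B$, take $Z=\emptyset$. Since $\mathbb E_R[X]=0$, the one such summand is $\mathbb E[hX]=\frac\delta2\mathbb E[pX]$. Here $\mathbb E[pX]\in\{1,2\}$.
- If $X\in O$, take $Z=T\setminus X$, where $T$ makes the pair active. A non-empty $W_2\subseteq Z$ falls under (4), so only $W_2=\emptyset$ remains. No label of $T$ lies in $R$, so by (6) this summand is $\alpha^{k+1}\delta\,\mathbb E[q]/(4M)$. Here $\mathbb E[q]\in\{1,2\}$.

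Since $\alpha^2=9/16$, it follows that $\Gamma_Z/\alpha^j$ is a power of two plus $9$ times a dyadic rational. Such a number is not zero. ∎

### Proof of Lemma 4

Let $\mathcal L$ be the span of the functions $\phi(\theta)\chi_A$ with $A\in\mathcal P_{\le k+2l+1}(B)$. It is spanned by at most $2^s(d+1)^{k+2l+1}=d^{O(1)}$ characters of $\{\pm1\}^B$. We choose $h'$ in its orthogonal complement $\mathcal L^\perp$.

Moments that do not involve $Y$ are the same under $P$ and $P_0$. For $W\subseteq O$ and $R\subseteq B$, the moment $\mathbb E[Y\chi_W\chi_R]$ changes by
$$\mathbb E[h'f_W\chi_R]+\eta\,\mathbb E[r\chi_{B'}f_{W\triangle T^*}\chi_R].\tag{7}$$

The second term vanishes when $|R|\le\sqrt d$. Indeed, every character in $r\chi_{B'}$ meets the first block in exactly $B'$. Every character in $f_{W\triangle T^*}\chi_R$ meets that block in a set within distance $l+\sqrt d$ of the empty set or of the whole block. The set $B'$ is at distance at least $2\sqrt d-1$ from both.

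The first term vanishes when $|R|\le k+l+1$, because then $f_W\chi_R\in\mathcal L$. This proves (a) for any $h'\in\mathcal L^\perp$.

For (b), fix an active pair and put $R=C\cap B$. For each assignment $c$, the covariance $\mathrm{Cov}(Y,X\mid C=c)$ is an affine function of $h'\in\mathcal L^\perp$. We find a $c$ for which this function is not identically zero.

*Case 1: $|R|\le\sqrt d-1$.* At $h'=0$, the law of $(Y,X,C)$ is the same as under $P_0$, by (7). Apply Lemma 3(c).

*Case 2: $|R|>\sqrt d-1$ and $R\ne B$.* With $g=\mathbb E[X\mid B]$, the linear part of the covariance is $\sum_\beta h'(\beta)w(\beta)$, where
$$w(\beta)=P(B=\beta\mid c)\,\bigl(g(\beta)-\mathbb E[X\mid c]\bigr).$$
Choose $c$ so that $g$ is not constant on the subcube that $c$ determines. If $X\in B$, any $c$ will do. If $X\in O$, let the subcube contain a point with $J=0$, where $|g|=\alpha$. Flipping any variable outside $R$ then gives $J\ge M/2$, where $g=0$.

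The probability $P(B=\beta\mid c)$ is positive on this subcube and zero elsewhere. So $w\ne0$, and $w$ is supported on at most $2^{d-|R|}$ points. We apply the uncertainty principle (Donoho and Stark, 1989):
$$\|w\|_\infty\le\sum_A|\hat w(A)|\le|\mathrm{supp}\,\hat w|\cdot2^{-|R|}\|w\|_\infty .$$
Thus $w$ has more than $2^{\sqrt d-1}$ non-zero Fourier coefficients, and $w\notin\mathcal L$ for large $d$. The linear part is therefore non-zero on $\mathcal L^\perp$.

*Case 3: $R=B$.* The transversal that makes the pair active has no label, so it is $T^*$. By (1), the covariance is $\pm\eta\,\mathrm{Var}(X\mid c)\ne0$.

Each active pair therefore excludes at most an affine hyperplane of $\mathcal L^\perp$. Finitely many hyperplanes do not cover a neighbourhood of $0$, so a suitable $h'$ with $|h'|\le2^{-n}$ exists. ∎

### Proof of Lemma 5

All conditional means have absolute value less than $1$, so $P$ is strictly positive. It factorises over $G$, which gives Assumption 1 for $G$ and for its moral graph. In both graphs $\mathrm{MB}=B\cup T^*$. In both, a set $S$ separates $Y$ from $X\in O\setminus T^*$ exactly when $B\subseteq S$.

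We first record the available separators.

> (∗) If $X\in O$, $|Z|\le k$ and $X\cup Z\ne T^*$, then $Y\perp X\mid Z\cup S'$ for some $S'\in\mathcal P_{\le l}(B)$. We may take $S'$ to be a label if $X\cup Z$ is a transversal, and $S'=\emptyset$ otherwise.

For a transversal, use Lemma 3(b). Otherwise $(X\cup Z)\cap O$ misses a list, and Lemma 3(a) applies. In both cases, weak union and Lemma 4(a) give (∗).

*Assumptions 2 and 4.* By Lemma 4(b), the pairs $(b,\emptyset)$ for $b\in B$ and $(t,T^*\setminus t)$ for $t\in T^*$ are persistent over every $S$. This settles Assumption 4, and Assumption 2 for blanket members.

Let $X\in O\setminus T^*$ and suppose $S$ omits some $b\in B$. Take $T$ from (B2) and put $Z=T\setminus X$. No set $Z\cup S'$ with $S'\subseteq S$ contains $b$, so none contains a label of $T$. By Lemma 4(b), $(X,Z)$ is persistent over $S$.

*Assumption 3.* Suppose no $(X,Z)$ is persistent over $S$. By the preceding step, $X\in O\setminus T^*$ and $B\subseteq S$. Then (∗) shows that no $(X,Z)$ is an association over $S$.

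*Grow sequences.* While $S\subsetneq B$, an association $(b,\emptyset)$ is available. The chosen association therefore has $Z\subseteq S\subseteq B$, and (∗) with $S'=\emptyset$ rules out $X\in O$. Hence the sequence reaches $S=B$. From then on, (∗) forces $X\cup Z=T^*$. So $S\subseteq B\cup T^*$ throughout.

*Margin.* Let $|C|\le k+l$. By Lemma 4(a), we may compute the law of $(Y,X,C)$ under $P_0$. Its moments have the form $\mathbb E[f_W\chi_R]$ or $\mathbb E[hf_W\chi_R]$ with $|W|+|R|\le k+l+1$. By (3), they are integer multiples of $\delta\,2^{-s-1}4^{-(k+l+1)}$.

Its probabilities are therefore integer multiples of $\lambda=\delta\,2^{-s}8^{-(k+l+2)}$, and $\Delta(X\mid C)$ is an integer multiple of $\lambda^4$. Since $1/\delta$ and $2^s$ are $d^{O(1)}$, we have $\lambda^4\ge K^{-c_0}$ for some $c_0(k,l)$. ∎

## B Hardness of Markov Blanket Discovery

### Proof of Theorem 1

Suppose such a learner exists. We may assume $\varepsilon<1/2$. Take an OV instance with $D\le a\log n'$, for any constant $a$.

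*Isolating a solution.* Encode a choice of $k+1$ vectors by the concatenation of their indices, a point of $\mathbb F_2^v$ with $v=O(\log n')$. By Valiant and Vazirani (1986), a random number of at most $v+1$ random affine equations leaves exactly one point of any non-empty set with probability $\Omega(1/v)$.

Each equation constrains the sum of $k+1$ bits, the $i$-th of which is determined by the vector chosen from list $i$. For each of the $2^k$ bit patterns that violate the equation, add one coordinate. A vector of list $i$ has a $1$ there exactly when its bit matches the $i$-th entry of the pattern.

The solutions of the new instance are the old solutions that satisfy the equations. The dimension remains $O(\log n')$.

*One trial.* Apply Lemma 2. Run the learner on rows drawn from $P_0$, stopping it at its time limit and at its row limit if it has one. Entries are generated when first requested, by drawing the row's $B$ and then the requested variable given $B$. Each entry costs $n^{o(1)}$ time, and no knowledge of a solution is needed.

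If the output has at most $n^{1-\varepsilon}$ variables, check every choice of $k+1$ vectors that uses one of them. Accept if a solution is found. The trial takes time $n^{k+1-\varepsilon+o(1)}$ and never accepts an instance without a solution.

*Success with unrestricted rows.* Suppose isolation leaves exactly one solution $T^*$. The learner reads $N\le n^{k+1}$ rows, which we may take to be the first $N$.

Let $P$ be the model of Lemma 5 with $r=1$ and $\eta=2^{-n}$. By (1), its total variation distance from $P_0$ is at most $2^{-n}$. The two tables are therefore within $N2^{-n}=o(1)$ of each other. On rows from $P$, the output contains $T^*$ with probability at least $2/3$. Hence the trial accepts with probability at least $1/2$.

*Success with strong edges.* Suppose also that $N\le2^{K/5}$. Take $\eta=1/4$, and choose $r$ uniformly among all $\pm1$-valued functions on its domain.

Every $r$ gives a model of Lemma 5 with the same blanket. Each $b\in B$ is marginally dependent on $Y$. By (1), flipping any $t\in T^*$ changes $P(Y=1\mid\mathrm{MB})$ by $1/4$. So the learner succeeds with probability at least $2/3$ on the mixture of these models over $r$.

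Dropping $h'$ changes the law of the table by at most $N2^{-n}$. The function $r$ has at least $d/2$ arguments. Except with probability $N^22^{-d/2}=o(1)$, the $N$ rows evaluate it at distinct points. Its values there are independent fair signs, so averaging over $r$ removes the last term of (1) independently in every row.

The mixture is thus within $o(1)$ of a table drawn from $P_0$. Again the trial accepts with probability at least $1/2$.

In either case, $O(\log n')$ trials, each with fresh isolation, decide OV with bounded error in time $n'^{\,k+1-\varepsilon+o(1)}$. This holds for every $a$, contradicting Hypothesis 1 with $\varepsilon/2$. ∎

## C Complexity of the Faster Algorithm

### Proof of Theorem 2

We follow a grow sequence and then run the shrink phase of kOMB. The hypothesis gives $K/\gamma=n^{o(1)}$. So the shrink phase and all searches for associations with $Z\subseteq S$ take time $n^{1+o(1)}$ by direct testing.

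It remains to find an association over a given $S$ with $Z\ne\emptyset$, or to report that there is none. This is needed at most $K+1$ times. We use fresh rows each time, and make each random step fail with probability at most $1/n$.

*Step 1: one statistic for all separators.* Consider tuples $u=(u_0,\dots,u_k)$ with $u_0\in V\setminus(S\cup Y)$ and $u_1,\dots,u_k\in V\setminus Y$. Repetitions are allowed. Call $u$ *good* if $u_0\notin Z=\{u_1,\dots,u_k\}$ and $(u_0,Z)$ is an association over $S$.

A *batch* consists of four independent rows for each $S'\in\mathcal P_{\le l}(S)$. Let $\kappa_{S'}$ and $\iota_{S'}$ be the functions of Lemma 1 on those four rows. For a batch, put
$$\phi_0(U)=\prod_{S'}\Bigl(\kappa_{S'}(Y)\,\kappa_{S'}(U)\prod_{U'\in S'}\iota_{S'}(U')\Bigr),\qquad \phi_i(U)=\prod_{S'}\iota_{S'}(U)\quad(1\le i\le k).$$
These numbers lie in $[-1,1]$. Let $F(u)=\mathbb E\prod_i\phi_i(u_i)$.

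If $u_0\in Z$, then $F(u)=0$, because $\kappa(U)\iota(U)=0$. Otherwise Lemma 1 and $\iota^2=\iota$ give
$$F(u)=\prod_{S'\in\mathcal P_{\le l}(S)}\Delta(u_0\mid Z\cup S').$$
Put $\rho=(\gamma/2)^{(K+1)^l}=n^{-o(1)}$. Then $F\ge2\rho$ on good tuples and $F=0$ on all others.

*Step 2: amplification.* Set
$$z=\Bigl\lceil\sqrt{\ln n/\ln(1/\rho)}\Bigr\rceil,\qquad \tau=n^{-(k+1)/z},\qquad \mu=\rho^z .$$
Then $z\to\infty$, both $\tau$ and $\mu$ are $n^{-o(1)}$, and $\tau<\rho$ for large $n$.

Average over $O(\tau^{-2}\log n)=n^{o(1)}$ batches. By Hoeffding's inequality, the resulting estimate $\hat F$ is within $\tau$ of $F$ on all tuples. So $\hat F^z\ge\mu$ on good tuples, and $|\hat F^z|\le n^{-(k+1)}$ on the others. No further rows are needed.

Put $t=n^{(k+1)/3}$, $v=2^{k+1}t$ and $\beta=\mu/(2^{k+3}\sqrt v)$. Draw $D'=\Theta(\beta^{-2}\log n)=t\,n^{o(1)}$ independent uniform sequences of $z$ stored batches. Let $\psi_i(U,j)$ be the product of $\phi_i(U)$ along the $j$-th sequence. Define
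$$H(u)=\frac1{D'}\sum_{j=1}^{D'}\prod_{i=0}^k\psi_i(u_i,j).$$
Given the batches, $H(u)$ has mean $\hat F(u)^z$. By Hoeffding's inequality, it is within $\beta$ of that mean for all $u$. For large $n$, therefore, $H\ge\mu/2$ on good tuples and $|H|\le2\beta$ on the others.

*Step 3: aggregation.* Split the positions $0,\dots,k$ into two sides, of sizes $\lfloor(k+1)/2\rfloor$ and $\lceil(k+1)/2\rceil$. For a position $i$ on a side of size $j$, put $a_i=(k+1)/(3j)\le1$. Partition the range of $u_i$ into at most $\lceil n^{a_i}\rceil$ parts, each of size at most $\lceil n^{1-a_i}\rceil$.

A *cell* is a product of parts, one for each position. It contains at most $v$ tuples. Each side has $O(t)$ combinations of parts.

Draw independent fair signs $s_i(U)$, and for each cell form
$$\Sigma=\sum_{u\in\text{cell}}H(u)\prod_is_i(u_i).$$

If the cell has no good tuple, orthogonality of the sign products gives $\mathbb E\Sigma^2\le4v\beta^2$. Hence $\Pr[|\Sigma|\ge\mu/2]\le4^{-(k+1)}$.

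If the cell has a good tuple $u^*$, fix all signs except the $k+1$ signs $s_i(u_i^*)$. Then $\Sigma$ is multilinear in those signs, with top coefficient $H(u^*)$. At least one assignment to them gives $|\Sigma|\ge H(u^*)$. Hence $\Pr[|\Sigma|\ge\mu/2]\ge2^{-(k+1)}$.

These two probabilities differ by a constant, so $O(\log n)$ repetitions classify all cells. If some cell contains a good tuple, we find one by evaluating $\hat F$ throughout that single cell, in time $t\,n^{o(1)}$.

*Step 4: running time.* For a cell with parts $I_0,\dots,I_k$,
$$\Sigma=\frac1{D'}\sum_{j}\prod_i\Bigl(\sum_{U\in I_i}s_i(U)\psi_i(U,j)\Bigr).$$
All the inner sums are computed in time $nt\,n^{o(1)}$. Multiplying them within each side gives two matrices of dimensions $O(t)\times D'$. The product of the first with the transpose of the second gives every $\Sigma$, and costs $t^\omega n^{o(1)}$. All numbers have polylogarithmic length.

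The total time is $(nt+t^\omega)n^{o(1)}$, as claimed. Finally, both $(k+4)/3$ and $\omega(k+1)/3$ are at most $5(k+1)/6$ for $k\ge1$. ∎

## D Extension to All Pairs

### Proof of Theorem 3

Let $G'$ be a complete DAG on $V\setminus Y$, together with edges from $B\cup T^*$ to $Y$. The argument applies equally to its undirected version. Its only separations are between $Y$ and subsets of $O\setminus T^*$, given supersets of $B\cup T^*$.

We add $k+2$ independent layers to $P$, each contributing one sign to every variable. In such a product, a conditional independence holds exactly when it holds in every layer. Fix $0<\nu<1$, and partition $B^*$ into sets $Z_t$ of size $k$, one for each $t\in T^*$.

*The common layer.* Given a hidden fair sign, the variables of $V\setminus Y$ receive independent signs whose means are $\nu$ times that sign. The target receives an independent fair sign. The conditional covariance of two variables of $V\setminus Y$ is $\nu^2$ times the conditional variance of the hidden sign. They are therefore dependent given any set of other variables.

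*The layer of $t\in T^*$.* Each $U\in B\cup T^*$ receives an independent fair sign $\beta_U$. Given these, the remaining signs are independent. That of $Y$ has mean $\nu\beta_t$, and that of each $X\in O\setminus T^*$ has mean $\nu\beta_t\prod_{b\in Z_t}\beta_b$. For such an $X$, in this layer,
$$Y\not\perp X\mid C\iff Z_t\subseteq C\text{ and }t\notin C.\tag{8}$$
To see this, consider three cases.

- If $t\in C$, the sign of $Y$ is conditionally independent of all the others.
- If $Z_t\not\subseteq C$, the signs of $O\setminus T^*$ are jointly independent of those of $Y\cup(C\cap(B\cup T^*))$.
- Otherwise the conditional covariance is $\pm\nu^2\,\mathrm{Var}(\beta_t\mid C)\ne0$.

Let $P'$ be the product. It is strictly positive, and statement 3 of the theorem holds for sufficiently small $\nu$. The conditional law of $Y$ depends only on $B\cup T^*$, so Assumption 1 holds.

Every adjacent pair has a witness that is persistent over all sets. It comes from the common layer for pairs within $V\setminus Y$, and from Lemma 4(b) for pairs containing $Y$. This gives Assumptions 2 and 3 for adjacent pairs, and Assumption 4 at $Y$.

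The non-adjacent pairs are $(Y,X)$ with $X\in O\setminus T^*$. If $S$ omits some $b\in B$, the persistent pair from the proof of Lemma 5 still works. If $S$ omits some $t\in T^*$, then $(X,Z_t)$ is persistent by (8). This proves Assumption 2, and reduces Assumption 3 to the case $S\supseteq B\cup T^*$.

In that case, for each $Z$ with $|Z|\le k$, we give a separator $S'\in\mathcal P_{\le l}(S)$ that works in all layers.

- If $Z=Z_t$, take $S'=\{t\}$. Since $k\ge2$, the set $\{X,t\}$ misses a list. Lemmas 3(a) and 4(a) give independence in $P$. The added layers give independence by (8), because the sets $Z_t$ are disjoint.
- If $X\cup Z$ is a transversal, take one of its labels. By (B3) and $k\ge2$, the set $Z\cup S'$ contains no $Z_t$. Apply (∗) and (8).
- Otherwise take $S'=\emptyset$. Again $Z$ contains no $Z_t$, and (∗) and (8) apply.

This proves Assumption 3.

Appending independent fair bits to $P$ preserves its conditional independencies, and changes each $\Delta(X\mid C)$ with $|C|\le k+l$ by a constant factor. So kOMB succeeds on the padded model in time $n^{k+1+o(1)}$, and by statement 3 it also succeeds on $P'$. Conversely, the reduction of Appendix B can append the fair bits itself. It then simulates polynomially many rows of $P'$ to within $o(1)$ in total variation, and the lower bound follows. ∎
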